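# Exact rate exponents for recursive Gumbel kernel estimators of smooth densities with sample-point bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract:** With optimal deterministic bandwidths, the recursive Gumbel kernel density estimator has a density-weighted mean integrated squared error of order $n^{-2/3}$. We determine how far this can be improved when the recursion starts at zero, the stepsizes are arbitrary in $[0,1]$, and each bandwidth is an arbitrary function of the current observation. For infinitely differentiable densities that are positive on an interval and have regular tails, with extreme value indices $\xi_-,\xi_+\ge0$, the smallest risk is $n^{-\rho+o(1)}$, where
$$\rho=\frac{3+2\xi_+}{3+2\xi_++\left(1-\eta\min\{\xi_-,\xi_+\}\right)_+}$$
and $\eta\simeq0.27$ is a constant of the Gumbel law. The exponent is $3/4$ for Gumbel data and $5/6$ for unit Fréchet data. We also find the exponent of the unweighted risk. Each exponent is attained, up to an arbitrarily small loss, by a data-driven rule that uses an independent pilot sample.

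## 1 Introduction

The Gumbel law is a standard model for maxima. [16] proposed using its density as the kernel of a recursive density estimator, with extreme value data in mind. This kernel has a nonzero mean, so the bias is of the order of the bandwidth. Optimizing over regularly varying stepsizes and bandwidths, [16] obtained a Mean Weighted Integrated Squared Error (*MWISE*) of order $n^{-2/3}$.

Recursive kernel estimators go back to [19]. Their efficiency was studied by [12] and [15], and adaptive bandwidth selection by [3]. In these works the bandwidth does not vary with the position of the observation.

Bandwidths that do vary with it, called sample-point bandwidths, were introduced by [2]. For symmetric kernels, [1] showed that they can cancel the leading bias term. [14] and [13] obtained proper densities with bias of orders four and six, and [8] proved minimax rates for their plug-in versions on sets where the density is bounded away from zero. The tails are known to cause difficulties. [18] showed that they can destroy the bias reduction of the rule of [1], and [10] showed that they can dominate its integrated risk. Both results concern that particular rule. Lower bounds valid for every constant bandwidth are given in [6] and [4], while [5] shows that the best variable bandwidth cannot be matched from the data uniformly over all densities. We know of no earlier determination of the best rate over all sample-point bandwidths for a non-centred kernel.

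Our first aim is a lower bound that holds, at each density of a smooth class with regular tails, for all stepsizes in $[0,1]$ and all measurable bandwidth functions. Our second aim is a construction with the same exponent. The two tails enter the answer differently. A heavier right tail improves the rate, whereas a heavy left tail helps only when the right tail is also heavy.

Section 2 defines the estimators, and Section 3 states the results. Section 4 applies them to the models simulated in [16], and Section 5 concludes. The proofs are in Appendix A.

## 2 Recursive Gumbel kernel estimators with sample-point bandwidths

Let $X_1,X_2,\ldots$ be independent, with density $f$ and distribution function $F$. Put $K(z)=\exp(-z-e^{-z})$ and $K_h(u)=h^{-1}K(u/h)$. Let $Z$ have density $K$ and be independent of the data. Its mean is the Euler–Mascheroni constant $\gamma_0$.

A *scheme* consists of numbers $\beta_k\in[0,1]$ and measurable functions $h_k:\mathbb R\to(0,\infty)$, for $1\le k\le n$. It defines
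$$f_0=0,\qquad f_k(x)=(1-\beta_k)f_{k-1}(x)+\beta_kK_{H_k}(X_k-x),\qquad H_k=h_k(X_k).\tag{1}$$
Constant functions $h_k$ give the estimators of [16]. Solving the recursion,
$$f_n(x)=\sum_{k=1}^nw_kK_{H_k}(X_k-x),\qquad w_k=\beta_k\prod_{j=k+1}^n(1-\beta_j)\ge0,\qquad\sum_{k=1}^nw_k\le1.\tag{2}$$

For $q\in\{0,1\}$, with $f^0\equiv1$, we consider the risk
$$\mathcal R_q[f_n]=\mathbb E\int(f_n-f)^2f^q=B_q+V_q,\qquad B_q=\int(\mathbb Ef_n-f)^2f^q,\qquad V_q=\int Var[f_n]\,f^q.$$
Thus $\mathcal R_1$ is the *MWISE* and $\mathcal R_0$ is the Mean Integrated Squared Error (*MISE*). We write $\mathcal R^*_{q,n}(f)$ for the infimum of $\mathcal R_q[f_n]$ over all schemes.

A scheme may depend on $n$ and on $f$, so non-recursive sample-point estimators are included. By conditioning, $\mathcal R^*_{q,n}(f)$ is also a lower bound for random schemes that are independent of $(X_k)$, such as those computed from a separate pilot sample.

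Our constructions use randomization. A *rule* is a Markov kernel $Q(y,dh)$ giving the law of the bandwidth of an observation at $y$. We denote by $\underline h(Q)$ the largest number such that every $Q(y,\cdot)$ is carried by $[\underline h(Q),\infty)$, and we set
$$T_Qa(x)=\iint a(y)K_h(y-x)\,Q(y,dh)\,dy.$$
When $H_k$ is drawn from $Q(X_k,\cdot)$, the mean of $K_{H_k}(X_k-x)$ is $T_Qf(x)$.

## 3 Assumptions and main results

The kernel enters the rates through one constant.

**Definition 1.** For $b,p>0$ let $M(b,p)=\mathbb E[(1+bZ)_+^p]$, and put
$$\eta=\sup\{p>0:\ M(b,p)<1\text{ for some }b>0\}.$$

Lemma 1 shows that $0<\eta<1$. Numerically $\eta\simeq0.27$, but no proof uses this value.

Write $\sigma(x)=\sqrt{1+x^2}$. We work under the following assumptions.

**(A1)** The set $\{f>0\}$ is an interval, and $f$ is nondecreasing on $(-\infty,x_0]$ for some $x_0$ in this interval.

**(A2)** $f\in C^\infty(\mathbb R)$, and $|f^{(j)}|\le C_{j,\delta}\,\sigma^{-j}f^{1-\delta}$ for every $j\ge0$ and $\delta\in(0,1)$.

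**(A3)** $\lim_{x\to\pm\infty}\log(1/f(x))/\log|x|=1+\alpha_\pm$, where $\alpha_\pm\in(0,\infty]$ and $\log(1/0)=\infty$.

We call $\xi_\pm=1/\alpha_\pm$ the extreme value indices of $f$. The index is zero for a tail that decreases faster than every power or vanishes. We set
$$\kappa_q=2+q+(1+q)\xi_+,\qquad\theta=\left(1-\eta\min\{\xi_-,\xi_+\}\right)_+,\qquad\rho_q=\frac{\kappa_q}{\kappa_q+\theta}.\tag{3}$$

The first proposition says that a small bias forces a large variance.

**Proposition 1** (Bias against variance). Assume (A1)–(A3), and let $q\in\{0,1\}$ and $\delta>0$. There are $c,\varepsilon_0>0$ such that, for every $n$, every scheme and every $\varepsilon\in(0,\varepsilon_0)$,
$$B_q\le\varepsilon^{\kappa_q}\quad\Longrightarrow\quad V_q\ge c\,n^{-1}\varepsilon^{-\theta+\delta}.$$

The second shows that this trade-off is attained.

**Proposition 2** (Construction). Assume (A1)–(A3), and let $\delta>0$. For every sufficiently small $\varepsilon>0$ there is a rule $Q$ such that
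$$\underline h(Q)\ge\varepsilon^{\theta+\delta}\qquad\text{and}\qquad\int(T_Qf-f)^2f^q\le\varepsilon^{\kappa_q-\delta}\quad\text{for both }q=0,1.$$

Together they give our main result.

**Theorem 1** (Best rate). Assume (A1)–(A3). For $q\in\{0,1\}$,
$$\mathcal R^*_{q,n}(f)=n^{-\rho_q+o(1)}\qquad\text{as }n\to\infty.$$
The upper bound holds with the stepsizes $\beta_k=1/k$.

**Remark 1.** The following informal picture explains (3).

1. Smoothing moves an observation from $X$ to $X-HZ$. A small bandwidth $h(x)$ therefore carries a mass of about $\gamma_0h(x)f(x)$ leftwards across $x$. A constant flow causes no first-order bias, and a larger flow allows a smaller variance.
2. The flow has to be supplied by the right tail. Removing a mass $\varepsilon$ from that tail costs about $\varepsilon^{\kappa_q}$ in squared bias.
3. When both tails are heavy, mass can be reused. The bandwidth $b|x|$ at a point $x<0$ multiplies the position by $1+bZ$, which is sometimes negative. Under the best choice of $b$, repeated moves reach distance $s$ on the left, without first returning to the right, with probability about $s^{-\eta}$. This raises the flow through the centre from $\varepsilon$ to about $\varepsilon^\theta$.

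### 3.1 Bandwidth selection

The rule of Proposition 2 depends on $f$. The next theorem shows that neither $f$ nor its tail indices need be known. Let $(X'_k)$ be a pilot sample from $f$, and let $(U_k)$ be independent uniform variables, the three sequences $(X_k)$, $(X_k')$ and $(U_k)$ being independent. The pilot sample can be obtained by setting aside every second observation.

**Theorem 2** (Data-driven bandwidths). Fix $q\in\{0,1\}$ and $\delta>0$. There are measurable maps $\widehat h_k$, not depending on $f$ or $n$, such that the recursion (1) with
$$\beta_k=1/k,\qquad H_k=\widehat h_k(X_k,U_k;X_1',\ldots,X_k')$$
satisfies $\mathcal R_q[f_n]=O(n^{-\rho_q+\delta})$ for every $f$ satisfying (A1)–(A3).

The selector minimizes a plug-in bound on the risk. We make no claim about its computational cost.

## 4 Applications

The derivatives of the standard Gumbel density have the form $P_j(e^{-x})f(x)$, with $P_j$ a polynomial. Those of the Fréchet density of shape $\tau$ have the form $x^{-j}P_j(x^{-\tau})f(x)$ for $x>0$. Those of a Student density are $O(\sigma^{-j}f)$. It follows that all the densities in Table 1 satisfy (A1)–(A3). Model numbers refer to [16].

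**Table 1:** Best exponents given by Theorem 1.

| Law | $(\xi_-,\xi_+)$ | *MISE* | *MWISE* |
|---|---|---|---|
| Gumbel laws and their finite mixtures (Models 1–5) | $(0,0)$ | $2/3$ | $3/4$ |
| Fréchet, shape 1 (Model 6) | $(0,1)$ | $3/4$ | $5/6$ |
| Fréchet, shape 3 (Models 7, 8) | $(0,1/3)$ | $7/10$ | $11/14$ |
| Negative of a Fréchet variable of shape $\tau$ | $(1/\tau,0)$ | $2/3$ | $3/4$ |
| Student, $\nu>\eta$ degrees of freedom | $(1/\nu,1/\nu)$ | $\frac{2\nu+1}{3\nu+1-\eta}$ | $\frac{3\nu+2}{4\nu+2-\eta}$ |
| Student, $\nu\le\eta$ degrees of freedom | $(1/\nu,1/\nu)$ | $1$ | $1$ |

We draw three conclusions.

- Under (A1)–(A3), the *MWISE* exponent $2/3$ of [16] can always be raised to at least $3/4$, with the same kernel and stepsizes.
- The *MISE* exponent $2/3$ can be raised if and only if $\xi_+>0$.
- The Gaussian kernel with a constant bandwidth has risk $O(n^{-4/5})$ for these densities. In seven of the eight models of [16], every scheme (1) is worse by a power of $n$. In Model 6, some schemes have an *MWISE* exponent larger than $4/5$.

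## 5 Conclusion

Under (A1)–(A3), we have found the best exponents of the *MISE* and the *MWISE* of the recursive Gumbel kernel estimator with sample-point bandwidths. They depend on the density only through its two extreme value indices, and they can be approached by a data-driven rule with an independent pilot sample. We have not identified the factors $n^{o(1)}$. The lower bound does not cover bandwidths $H_k$ that depend on the other observations entering the sum (2).

## A Proofs

An increasing affine change of variable preserves the assumptions and multiplies risks and bandwidths by constants. In proving Propositions 1 and 2 we may therefore assume that $f>0$ on $[-2,0]$. Positive constants $c,C$ may depend on $f$ and on fixed parameters, but never on $n$, $\varepsilon$ or the scheme.

Since $K(z)\le Ce^{-|z|}$, the function $\sup_h\mathbb E|\phi(\cdot-hZ)|$ is at most a constant times the Hardy–Littlewood maximal function of $\phi$. The maximal operator is bounded on $L^2$ (see [17], Chapters I and III). By duality,
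$$\|T_Qa\|_2\le C\|a\|_2\qquad\text{for every rule }Q.\tag{4}$$

We need three lemmas.

**Lemma 1.** We have $0<\eta<1$. If $p<\eta$, then $M(b,p)<1$ for some $b$. If $p>\eta$, then $M(b,p)>1$ for all $b$.

*Proof.* The last two statements hold because $M(b,p)^{1/p}$ is strictly increasing in $p$. As $p\downarrow0$, $M(b,p)\to\mathbb P(1+bZ>0)<1$, so $\eta>0$.

Uniformly in $p\in[1/2,1]$ and $u\in\mathbb R$, we have $(1+u)_+^p\ge1+pu-Cu^2$. Hence $M(b,p)\ge1$ for small $b$. For large $b$, $M(b,p)\ge b^{1/2}\mathbb P(Z>1)\ge1$. On the remaining compact range of $b$, we use $M(b,1)\ge1+\gamma_0b$ and continuity. Thus $\inf_bM(b,p)\ge1$ for some $p<1$, and $\eta<1$. ∎

The next lemma gives a test function that works for all bandwidths at once. Bounding all strategies by one such function is the method of excessive functions of [7].

**Lemma 2.** Let $p\in(\eta,1)$ and $\psi(t)=(1+t_+^p)^{-2/p}$. There are $t_0,c,C>0$ such that, for all $h>0$,
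$$\mathbb E\psi(t+hZ)\le\psi(t)-c\,t^p\min\{h/t,1\}\qquad\text{if }0<t\le t_0,\tag{5}$$
$$\mathbb E\left[\psi(t+hZ);\,t+hZ\ge-1\right]\le\psi(t)+CK_h(-1-t)\qquad\text{if }t>t_0.\tag{6}$$

*Proof.* Put $b=h/t$ and $\Delta(t)=-t\psi'(t)\asymp\min\{t^p,t^{-2}\}$. Let $\Omega_b=\{Z\ge-1/(2b)\}$, whose complement has probability $\pi_b=\exp(-e^{1/(2b)})$. We have $|\psi''|\le C\Delta(t)/t^2$ on $[t/2,\infty)$, and $\mathbb E[Z;\Omega_b]\ge\gamma_0$. Taylor's formula gives
$$\mathbb E[\psi(t+hZ);\Omega_b]\le(1-\pi_b)\psi(t)-\Delta(t)(\gamma_0b-Cb^2).\tag{7}$$

For $t\le1$ we have $1-\psi(t)\asymp t^p$. Since $\psi\le1$ and $\pi_b=o(b)$, (7) proves (5) for $t\le1$ and $b\le b_0$, with $b_0$ small. For $b\ge b_0$, it suffices to find $t_0,c>0$ such that
$$\mathbb E\,\frac{1-\psi(t(1+bZ))}{1-\psi(t)}\ge1+c\qquad(t\le t_0,\ b\ge b_0).$$
If there were none, the left side would have upper limit at most $1$ along some sequence $t_i\to0$, $b_i\to b\in[b_0,\infty]$. By Fatou's lemma, its lower limit is at least $M(b,p)>1$ if $b<\infty$, and is infinite if $b=\infty$. This proves (5).

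Now let $t>t_0$, and let $\phi(u)=K_h(u-t)$ be the density of $t+hZ$. Put $\tau=he^{-1/b}$. We claim that
$$\mathbb E[\psi(t+hZ);\,\Omega_b^c,\ t+hZ\ge-1]\le\tau^{-2}\pi_b+C\phi(-1).\tag{8}$$
This is clear if $\tau\le1$. If $\tau>1$, then $\psi\le\tau^{-2}$ on $[\tau,\infty)$. On $[-1,\tau]$, since $h>1$,
$$(\log\phi)'(u)\le h^{-1}e^{(t+1)/h}\le e/\tau.$$
Hence $\phi\le C\phi(-1)$ on $[-1,\tau]$, and (8) follows from $\int_{-1}^\infty\psi<\infty$.

As $b\to0$, $\tau^{-2}\pi_b=t^{-2}b^{-2}e^{2/b}\pi_b=t^{-2}o(b)$, whereas $\Delta(t)\ge ct^{-2}$. So (7) and (8) give (6) for $b\le b_1$, with $b_1$ small. For $b>b_1$, the ratio $(t+1)/h$ is bounded. Then $\sup\phi\le C\phi(-1)$, and (6) follows again from $\int_{-1}^\infty\psi<\infty$. ∎

For a function $\omega\ge0$, write $a\in\mathcal S(\omega)$ if $a$ is smooth and $|a^{(j)}|\le C_j\sigma^{-j}\omega$ for all $j\ge0$. Both $a$ and $\omega$ may depend on the small parameters $\varepsilon$ and $\lambda$, but the constants $C_j$ may not. By Leibniz's formula, $\mathcal S(\omega)\mathcal S(\omega')\subset\mathcal S(\omega\omega')$.

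We write $T_\ell$ for the operator of the deterministic rule $h=\ell(y)$. Expansion (10) below is a version, uniform on the whole line, of the bias expansions of [9], [14] and [13]. Its proof follows the argument reproduced in [8].

**Lemma 3.** Fix $m\ge1$. Let $0<\lambda\le1/4$, and let $\ell$ be either $\lambda\sigma$ or a constant in $(0,\lambda]$. If $a$ is measurable and $|a|\le C/(\lambda\sigma)$, then
$$|T_\ell a(x)|\le2\sup\left\{|a(y)|:|y-x|\le\lambda^{1/2}\sigma(y)\right\}+O(\lambda^m).\tag{9}$$
If $a\in\mathcal S(1/(\lambda\sigma))$, then, with $c_j=\mathbb E[Z^j]/j!$,
$$T_\ell a=a+\sum_{j=1}^mc_j(\ell^ja)^{(j)}+O(\lambda^m).\tag{10}$$
Both remainders are uniform on $\mathbb R$.

*Proof.* Consider the part of $T_\ell a(x)$ that comes from $|y-x|>\lambda^{-1/2}\ell(y)$. If $\ell=\lambda\sigma$, its absolute value is at most $C\lambda^{-2}\sup_{|z|>\lambda^{-1/2}}K(z)\int\sigma^{-2}$. If $\ell$ is constant, it is at most $C\lambda^{-1}\mathbb P(|Z|>\lambda^{-1/2})$. Both bounds are $O(\lambda^m)$.

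For $|z|\le\lambda^{-1/2}$ we have $|z\ell'|\le1/2$. So $y-z\ell(y)=x$ has a unique solution $y(x,z)$, and $\partial_zy=\ell(y)/(1-z\ell'(y))$. Changing variables,
$$T_\ell a(x)=\int_{|z|\le\lambda^{-1/2}}a_z(x)K(z)\,dz+O(\lambda^m),\qquad a_z(x)=\left.\frac{a(y)}{1-z\ell'(y)}\right|_{y=y(x,z)}.$$
This gives (9).

Differentiation in $z$ at fixed $x$ acts as $\partial_z+\ell(1-z\ell')^{-1}\partial_y$. We have $\ell\in\mathcal S(\lambda\sigma)$ and $|\partial_y^i\partial_z^j(1-z\ell')^{-1}|\le C\sigma^{-i}\lambda^j$. Each application therefore gains a factor $\lambda$, and $|\partial_z^{m+1}a_z(x)|\le C\lambda^m$.

For a test function $\phi$ we have $\int\phi a_z=\int\phi(y-z\ell(y))a(y)\,dy$. Differentiating at $z=0$ and integrating by parts gives $\partial_z^ja_z|_{z=0}=(\ell^ja)^{(j)}$. Taylor's formula in $z$ now yields (10), since the truncated moments of $Z$ differ from the full ones by $O(\lambda^{m+1})$. ∎

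### A.1 Proof of Proposition 1

Suppose that $B_q\le\varepsilon^{\kappa_q}$, with $\varepsilon$ small. Let $\bar f_k$ be the density of $Y_k=X_k-H_kZ$, so that $\bar f:=\mathbb Ef_n=\sum_kw_k\bar f_k$. Put $I=[-2,-1]$, $P_I=\int_If$ and
$$d=(f-\bar f)_+,\qquad\bar h_k=\mathbb E[\min\{H_k,1\};X_k\in I],\qquad\bar h=\sum_kw_k\bar h_k.$$
Since $d\le f$,
$$\int d^{2+q}\le B_q\le\varepsilon^{\kappa_q}.\tag{11}$$
In particular $\int d\le CR\varepsilon+\mathbb P(|X_1|>R)$ for every $R\ge1$. So, for small $\varepsilon$,
$$\sum_kw_k=\int\bar f\ge\frac12,\qquad\int_I\bar f\ge\frac{P_I}2.\tag{12}$$

*Step 1: two bounds on $\bar h$.* Since $\sum_kw_k\le1$, every bounded measurable $\Psi\ge0$ satisfies
$$\sum_kw_k\mathbb E[\Psi(X_k)-\Psi(Y_k)]\le\int\Psi\,(f-\bar f)\le\int\Psi d.\tag{13}$$

Fix $p\in(\eta,1)$ and let $s\ge2/t_0$. Take first $\Psi_1(x)=\psi(-x/s)$, and apply Lemma 2 with $t=-X_k/s$ and $h=H_k/s$. The conditional mean of $\Psi_1(X_k)-\Psi_1(Y_k)$ given $X_k$ is

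- at least $cs^{-p}\min\{H_k,1\}$ if $X_k\in I$;
- nonnegative if $X_k\ge-t_0s$ (for $X_k\ge0$, because $\Psi_1(X_k)=1$);
- at least $-1$ otherwise.

Hence (13) gives
$$\bar h\le Cs^p\left\{\int d+F(-t_0s)\right\}.\tag{14}$$

Take next $\Psi_2=\Psi_1\mathbb 1_{(-\infty,s]}$. The first two bounds persist for $X_k\in[-t_0s,s]$. For $X_k>s$ we use the bound $-1$. For $X_k<-t_0s$, (6) gives the bound $-CsK_{H_k}(X_k-s)$. Therefore
$$\bar h\le Cs^p\left\{\int\Psi_2d+1-F(s)+sD(s)\right\},\qquad D(x)=\sum_kw_k\mathbb E[K_{H_k}(X_k-x);X_k\le0].\tag{15}$$
Note that $D\le\bar f$. Also $D$ is nonincreasing on $[0,\infty)$, because $K$ is increasing on $(-\infty,0]$.

*Step 2: choice of $s$.* Fix a small $\iota>0$ and put $r=\varepsilon^{-\xi_+-\iota}$. By (A3), for small $\varepsilon$,
$$1-F(r)\le\varepsilon,\qquad f(r)\le\varepsilon^{1+\xi_++\iota}.$$
By (11) and Hölder's inequality,
$$\int\phi\,d\le C\varepsilon^{1-\iota}\qquad\text{whenever }0\le\phi\le1\text{ and }\int\phi\le Cr.\tag{16}$$
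We claim that
$$\bar h\le C\varepsilon^{1-p\min\{\xi_-,\xi_+\}-3\iota}.\tag{17}$$

If $\xi_-\le\xi_+$, take $s=\varepsilon^{-\xi_--\iota}$. Then $F(-t_0s)\le C\varepsilon$ and $\mathbb P(|X_1|>r)\le2\varepsilon$. By (16) and $d\le f$, we get $\int d\le C\varepsilon^{1-\iota}$. So (14) gives (17).

If $\xi_->\xi_+$, take $s=r$ in (15). In view of (16), it suffices to prove
$$D(r)\le C\varepsilon^{1+\xi_+-\iota}.\tag{18}$$
Put $a=\varepsilon^{1+\xi_+}$. Let $x_2$ be the first positive point where $f=a/2$, and let $x_1$ be the last point of $(0,x_2)$ where $f=a$. Then $x_2\le r$, and $a/2\le f\le a$ on $[x_1,x_2]$. By (A2), for each $\delta'\in(0,1)$,
$$a/2\le C_{1,\delta'}\,a^{1-\delta'}(x_2-x_1)/\sigma(x_1).$$
Moreover $\sigma(x_1)\ge\varepsilon^{-\xi_++o(1)}$. This is trivial if $\xi_+=0$, and otherwise it follows from (A3) and $f(x_1)=a$. Hence $x_2-x_1\ge\varepsilon^{-\xi_++2\iota}$ for small $\varepsilon$.

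If $D(r)\le2a$, then (18) holds. Otherwise $\bar f-f\ge D(r)/2$ on $[x_1,x_2]$, so
$$\varepsilon^{\kappa_q}\ge cD(r)^2a^q\varepsilon^{-\xi_++2\iota}.$$
This is (18), since $\kappa_q-q(1+\xi_+)+\xi_+=2+2\xi_+$. So (17) is proved.

*Step 3: the variance when $\theta>0$.* By independence,
$$V_q=\sum_kw_k^2v_k,\qquad v_k=\int Var[K_{H_k}(X_k-x)]f^q(x)\,dx.$$
Fix $\theta'\in(0,\theta)$. Taking $p$ close to $\eta$ and $\iota$ small in (17), we get $\bar h\le\varepsilon^{\theta'}$ for small $\varepsilon$. By (12) and Markov's inequality, the set $S=\{k:\bar h_k\le4\varepsilon^{\theta'}\}$ satisfies $\sum_Sw_k\ge1/4$. For $k\in S$, Markov's inequality also gives
$$\mathbb P\left(X_k\in I,\ H_k\le8\varepsilon^{\theta'}/P_I\right)\ge P_I/2.$$
On this event $[X_k,X_k+H_k]\subset[-2,0]$, so $\int K_{H_k}^2(X_k-x)f^q(x)\,dx\ge c/H_k$. By (4), $\int\bar f_k^2f^q\le C$. Hence $v_k\ge c\varepsilon^{-\theta'}$ for $k\in S$ and small $\varepsilon$. Since $\sum_Sw_k^2\ge1/(16n)$, we obtain $V_q\ge cn^{-1}\varepsilon^{-\theta'}$.

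*Step 4: the variance when $\theta=0$.* In this case $f>0$ on $\mathbb R$. Let $\Theta_k=\int_IK_{H_k}(X_k-x)\,dx\in[0,1]$. By (12), the set $S=\{k:\mathbb E\Theta_k\ge P_I/4\}$ satisfies $\sum_Sw_k\ge P_I/4$.

Since $K_h(u)\le C/|u|$ for all $h$, there is a fixed $R$ such that $\Theta_k\le P_I/8$ when $|X_k|>R$. Thus $Var[\Theta_k]\ge c$ for $k\in S$. By the Cauchy–Schwarz inequality, $Var[\Theta_k]\le Cv_k$. So $V_q\ge c/n$, which completes the proof. ∎

### A.2 Proof of Proposition 2

Fix a small $\iota\in(0,1/4)$. Put $\lambda=\varepsilon^\iota$ and $N=\kappa_1$, and fix an integer $m\ge N/\iota$. By (A3), we can fix $\delta_0\in(0,\iota/(8N))$ such that $\sigma f^{1-\delta_0}$ is bounded. For small $\varepsilon$,
$$f^{-2\delta_0}\le\lambda^{-1/2}\ \text{ on }\{f\ge\varepsilon^{2N}\},\qquad f^{1-\delta_0}\le\varepsilon^N\ \text{ on }\{f<\varepsilon^{2N}\}.\tag{19}$$

We also have
$$F\ge c\sigma f^{1+\delta_0}\ \text{ on }\mathbb R,\qquad F\le C\sigma f^{1-\delta_0}\ \text{ on }(-\infty,0].\tag{20}$$
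The first bound is clear for $x\ge0$. For $x<0$ it follows by integrating $(f^{1+\delta_0})'\le Cf/\sigma$ over $(-\infty,x]$. The second follows from (A1) and (A3) if $\alpha_-<\infty$. If $\alpha_-=\infty$, (A1) gives $F(x)\le f(x)^{1-\delta_0}\int_{-\infty}^0f^{\delta_0}$ for $x\le\min\{x_0,0\}$, and $f$ is bounded below between $x_0$ and $0$.

*Step 1: the large bandwidths.* We construct two nonnegative parts $\mu_*$ and $\nu$ of $f$. The first will receive the bandwidth $b|y|$, for a fixed $b>0$, and the second the bandwidth $\varepsilon^{-N}$. Put
$$D_*(x)=\int\mu_*(y)K_{b|y|}(y-x)\,dy,\qquad v=f-\mu_*-\nu,\qquad G(x)=\int_{-\infty}^x(\mu_*+\nu-D_*).$$
We shall arrange that $\mu_*$ vanishes on $(-1/2,\infty)$ and that, for some $g\in[\varepsilon^{\theta+3\iota},\lambda^2]$:

(i) $f/2\le v\le f$ and $v\in\mathcal S(f^{1-\delta_0})$;

(ii) $G=\varepsilon F+G_*$, where $G_*\in\mathcal S(G_*)$ and $0\le G_*\le C(\lambda^2\sigma f+\varepsilon\mathbb 1_{\{x\ge0\}})$;

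(iii) $G\ge cgf^{1+\delta_0}$.

If $\min\{\xi_-,\xi_+\}=0$, then $\theta=1$, and we take $\mu_*=0$, $\nu=\varepsilon f$ and $g=\varepsilon$. Properties (i)–(iii) follow from (A2) and (20).

Suppose now that both indices are positive. Choose $p\in(0,\eta)$ and $\alpha>\max\{\alpha_-,\alpha_+,\eta\}$ such that $1-p/\alpha\le\theta+\iota$. By Lemma 1, choose $b$ with $M(b,p)<1$. Put $W=1+bZ$ and $\vartheta=\max\{M(b,p),\mathbb P(W>0)\}<1$. Define
$$s=(\lambda^2/\varepsilon)^{1/\alpha},\qquad g=\varepsilon s^p,\qquad\omega_*=\min\{g\sigma^{-p},\lambda^2\sigma^{-\alpha}\}.$$
Then $g$ lies in the required range, and the two terms in $\omega_*$ agree where $\sigma=s$. By (A1) and (A3), $f\ge c\sigma^{-1-\alpha}$, so
$$\omega_*\le C\lambda^2\sigma f.\tag{21}$$

Let $A_0(t)=\min\{1,t^{-p}\}$ for $t>0$. Rounding its corner, choose a smooth nonincreasing function $A$, equal to $1$ on $(-\infty,1/2]$ and to $t^{-p}$ on $[2,\infty)$, with $\sqrt\vartheta A_0\le A\le A_0$ on $(0,\infty)$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. With $A_s(t)=A(t)\chi(t/s)$, set
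$$\mu_*(y)=-gA_s'(-y),\qquad\nu=\varepsilon f+\nu_*,\qquad\nu_*(y)=C_*\lambda^2(s^2+y^2)^{-(1+\alpha)/2}.$$
The constant $C_*$ is chosen below.

Differentiation shows that $\mu_*,\nu_*\in\mathcal S(\omega_*/\sigma)$. Since all derivatives of $K$ decrease faster than every power,
$$|D_*^{(j)}(x)|\le Cg\int_{1/2}^{2s}t^{-2-p-j}(1+|x|/t)^{-1-j-\alpha}\,dt.$$
The right side is at most $Cg\sigma^{-1-p-j}$ everywhere. For $|x|\ge s$ it is at most $Cgs^{\alpha-p}|x|^{-1-j-\alpha}$, and $gs^{\alpha-p}=\lambda^2$. So $D_*\in\mathcal S(\omega_*/\sigma)$ as well.

Let $J(x)=\int_{-\infty}^x(\mu_*-D_*)$. Since $\int\mu_*=\int D_*$, and since $\sigma^p\omega_*$ is nonincreasing in $|x|$,
$$|J(x)|\le C\int_{|x|}^\infty\omega_*/\sigma\le C\omega_*(x).$$
For $y<0$ we have $y-b|y|Z=yW$. Hence, for $0<t\le s$,
$$J(-t)=gA(t)-g\,\mathbb E[A_s(t/W);W>0]\ge g(\sqrt\vartheta-\vartheta)A_0(t),$$
$$J(t)=g\,\mathbb E[A_s(t/|W|);W<0]\ge g\,\mathbb P(W\le-1)A(t).$$
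In the first line we bounded the expectation by both $\mathbb P(W>0)$ and $t^{-p}M(b,p)$. Thus $J\ge c\omega_*$ on $[-s,s]$.

Next, $\int_{-\infty}^x\nu_*\asymp C_*\lambda^2(s+\max\{-x,0\})^{-\alpha}$, which is at least $cC_*\omega_*(x)$ for $|x|>s$. For a large fixed $C_*$, the function $G_*=J+\int_{-\infty}^x\nu_*$ therefore satisfies
$$c\omega_*\le G_*\le C(\omega_*+\varepsilon\mathbb 1_{\{x\ge0\}}),\qquad G_*'\in\mathcal S(\omega_*/\sigma).$$
With (21), this proves (ii). Property (i) follows from (21) and (A2), for small $\varepsilon$. For (iii), we use $G_*\ge cg\sigma^{-p}$ and the boundedness of $\sigma f$ when $|x|\le s$. When $|x|>s$, we use $g\le\varepsilon\sigma$ and (20).

*Step 2: the small bandwidths.* We share $v$ between the bandwidths $\lambda\sigma$ and $h_0=\lambda g$, aiming at a smoothed density equal to $v+G'$. The bias is cancelled order by order, as in [13] and [11].

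Put $\omega=G+(\varepsilon\sigma+g)f^{1-\delta_0}$. By (A2), (ii), (iii) and (20),
$$G\in\mathcal S(\omega),\qquad f^{2\delta_0}\omega\le CG,\qquad\omega\le C\left(\varepsilon\mathbb 1_{\{x\ge0\}}+\lambda^2\sigma f^{1-\delta_0}\right)\le C.\tag{22}$$
Define
$$G_1=\sum_{j=1}^mc_jh_0^jv^{(j-1)},\qquad\mathcal Lu=\sum_{j=2}^m\frac{c_j}{\gamma_0}\left(u\sum_{i=0}^{j-1}(\lambda\sigma)^ih_0^{j-1-i}\right)^{(j-1)}.$$
By (i), $G_1\in\mathcal S(\lambda\omega)$. The inner sum belongs to $\mathcal S((\lambda\sigma)^{j-1})$, so $\mathcal L$ maps $\mathcal S(\omega')$ into $\mathcal S(\lambda\omega')$ for every $\omega'$. Set
$$u=\sum_{i=0}^m(-\mathcal L)^i(G-G_1),\qquad\mu_0=\frac{u}{\gamma_0(\lambda\sigma-h_0)}.$$
Then
$$|u-G|\le C\lambda\omega,\qquad\mu_0\in\mathcal S(\omega/(\lambda\sigma)),\qquad u+\mathcal Lu+G_1-G\in\mathcal S(\lambda^{m+1}\omega).\tag{23}$$
Since $c_1=\gamma_0$, expansion (10) gives, uniformly on $\mathbb R$,
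$$T_{\lambda\sigma}\mu_0+T_{h_0}(v-\mu_0)=v+(u+\mathcal Lu+G_1)'+O(\lambda^m)=v+G'+O(\varepsilon^N).\tag{24}$$

*Step 3: the rule.* Let $\mu=\min\{(\mu_0)_+,v\}$. At a point $y$ with $f(y)>0$, the rule $Q$ chooses the bandwidths
$$h_0,\qquad\lambda\sigma(y),\qquad b|y|,\qquad\varepsilon^{-N}$$
with respective probabilities $(v-\mu)/f$, $\mu/f$, $\mu_*/f$ and $\nu/f$, evaluated at $y$. Where $f=0$ it chooses $h_0$. Thus $\underline h(Q)\ge h_0\ge\varepsilon^{\theta+4\iota}$.

The last bandwidth contributes $O(\varepsilon^N)$ to $T_Qf$. Since $D_*+v+G'=f$, (24) gives
$$E:=T_Qf-f=(T_{\lambda\sigma}-T_{h_0})(\mu-\mu_0)+O(\varepsilon^N).\tag{25}$$

*Step 4: the error.* Let $\zeta=\varepsilon/(\lambda^2\sigma)$ and $\mathcal B=\{x\ge0:f(x)\le\zeta(x)\}$. By (22) and (23),
$$|\mu-\mu_0|\le|\mu_0|\le C\lambda\left(\zeta\mathbb 1_{\{x\ge0\}}+f^{1-\delta_0}\right).$$
On $\{f\ge\varepsilon^{2N}\}$, (19), (22) and (23) give $|u-G|\le C\lambda^{1/2}G$, so $\mu_0\ge0$ there. If moreover $x\notin\mathcal B$, then $\mu_0\le C\lambda^{1/2}f\le v$, so $\mu=\mu_0$. Using (19) at the remaining points, we find
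$$|\mu-\mu_0|\le C\left(\zeta\mathbb 1_{\mathcal B}+\varepsilon^N\right).\tag{26}$$

Let $\xi'=(\xi_+-\iota)_+$. If $\xi'>0$, then $f\ge c\sigma^{-1-1/\xi'}$ on $[0,\infty)$. So, in all cases, $\sigma\ge c(\lambda^2/\varepsilon)^{\xi'}$ on $\mathcal B$.

Let $\mathcal B'$ be the set of $x$ such that $|x-y|\le\lambda^{1/2}\sigma(y)$ for some $y\in\mathcal B$. For such a pair, $\sigma$ is comparable to $\sigma(y)$ between $x$ and $y$. By (A2), $|(f^{\delta_0})'|\le C/\sigma$ wherever $f>0$, so $f(x)^{\delta_0}\le f(y)^{\delta_0}+C\lambda^{1/2}$. Since $\lambda^{1/(2\delta_0)}\le\varepsilon^N$, it follows that
$$\sigma\ge r:=c(\lambda^2/\varepsilon)^{\xi'}\quad\text{and}\quad f\le C(\zeta+\varepsilon^N)\qquad\text{on }\mathcal B'.$$

By (9), (25) and (26), $|E|\le C(\zeta\mathbb 1_{\mathcal B'}+\varepsilon^N)$. At points of $\mathcal B'$ where $\zeta\ge\varepsilon^N$, this gives $E^2f^q\le C\zeta^{2+q}$. At all other points, $E^2f^q\le C\varepsilon^N|E|$. As $E$ is a difference of two densities, $\int|E|\le2$. Therefore
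$$\int E^2f^q\le C\int_{\{\sigma\ge r\}}\zeta^{2+q}+C\varepsilon^N\le C(\varepsilon/\lambda^2)^{2+q+(1+q)\xi'}+C\varepsilon^N\le C\varepsilon^{(1-2\iota)(\kappa_q-2\iota)}.$$
Taking $\iota$ small in terms of $\delta$ completes the proof. ∎

### A.3 Proof of Theorem 1

Let $\varepsilon=n^{-1/(\kappa_q+\theta)}$, so that $\varepsilon^{\kappa_q}=n^{-1}\varepsilon^{-\theta}=n^{-\rho_q}$. By Proposition 1, for large $n$ every scheme has risk at least $cn^{-\rho_q}\varepsilon^\delta$.

For the upper bound, take $Q$ from Proposition 2, and let $h(y,\cdot)$ be the quantile function of $Q(y,\cdot)$. Use $\beta_k=1/k$ and $H_k=h(X_k,U_k)$. Then $w_k=1/n$, and the risk is at most
$$\int(T_Qf-f)^2f^q+\frac{C}{n\,\underline h(Q)}\le Cn^{-\rho_q}\varepsilon^{-\delta}.$$
For some value $(u_1,\ldots,u_n)$ of $(U_1,\ldots,U_n)$, the conditional risk obeys the same bound. The functions $h_k=h(\cdot,u_k)$ then define a deterministic scheme with that bound. Since $\delta>0$ is arbitrary, the theorem follows. ∎

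### A.4 Proof of Theorem 2

Let $\mathcal P$ be the set of nonnegative, continuous, square integrable functions that vanish at infinity. It is separable for the norm $\|\cdot\|=\|\cdot\|_2+\|\cdot\|_\infty$. For $\varphi\in\mathcal P$ and a rule $Q$, put
$$\mathcal C_k(Q,\varphi)=\int(T_Q\varphi-\varphi)^2\left(\varphi+k^{-1/2}\right)^q+\frac1{k\,\underline h(Q)}.$$
We apply Proposition 2 with $\varepsilon=k^{-1/(\kappa_q+\theta)}$. For $q=1$ we use both of its bias bounds, together with $k^{-1/2}\le\varepsilon^{\kappa_1/2}\le\varepsilon^{\kappa_1-\kappa_0}$. This gives
$$\inf_Q\mathcal C_k(Q,f)\le Ck^{-\rho_q+\delta/2}.\tag{27}$$

Fix a dense sequence $(\varphi_j)$ in $\mathcal P$. For all $k$ and $j$, fix a rule $Q_{k,j}$ that minimizes $\mathcal C_k(\cdot,\varphi_j)$ to within $1/k$. Define the pilot estimator
$$\widetilde f_k(x)=\left(\frac1{2\pi k}\sum_{l=1}^k\int_{|t|\le k^{\delta/8}}e^{it(X_l'-x)}\,dt\right)_+.$$
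Let $\widehat\varphi_k$ be the first $\varphi_j$ with $\|\varphi_j-\widetilde f_k\|\le k^{-1/2}$, and let $\widehat Q_k$ be the corresponding rule $Q_{k,j}$. Draw $H_k$ from $\widehat Q_k(X_k,\cdot)$ by means of $U_k$. This selector is measurable and does not depend on $f$ or $n$.

Put $\Lambda_k=1+k^{1/2}\|\widehat\varphi_k-f\|$. By (A2) and (A3), all derivatives of $f$ are integrable, so its characteristic function decreases faster than every power. At each frequency, the error of the empirical characteristic function has fourth absolute moment at most $Ck^{-2}$. Fourier inversion, Plancherel's identity and Minkowski's inequality then give
$$\mathbb E\Lambda_k^4\le Ck^{\delta/2}.\tag{28}$$

Let $(\varphi,\varphi^\circ)$ be either $(f,\widehat\varphi_k)$ or $(\widehat\varphi_k,f)$. Then $\varphi^\circ+k^{-1/2}$ is at most $\Lambda_k(\varphi+k^{-1/2})$, and also at most $C\Lambda_k$. By (4), for every rule $Q$,
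$$\mathcal C_k(Q,\varphi^\circ)\le2\Lambda_k\,\mathcal C_k(Q,\varphi)+C\Lambda_k^3/k.$$
Using this once in each direction, we get
$$\widehat{\mathcal C}_k:=\mathcal C_k(\widehat Q_k,f)\le C\Lambda_k^4\left(\inf_Q\mathcal C_k(Q,f)+1/k\right).$$
So $\mathbb E\widehat{\mathcal C}_k\le Ck^{-\rho_q+\delta}$, by (27) and (28).

Given the pilot sample, the terms of (2) are independent, with weights $1/n$ and means $T_{\widehat Q_k}f$. The conditional risk is therefore at most
$$\left(\frac1n\sum_{k=1}^n\widehat{\mathcal C}_k^{1/2}\right)^2+\frac C{n^2}\sum_{k=1}^nk\,\widehat{\mathcal C}_k.$$
Since $\rho_q\le1$, taking expectations and using Minkowski's inequality gives $\mathcal R_q[f_n]=O(n^{-\rho_q+\delta})$. ∎
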